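# Primary Control Effort under Colored Noise in Lossless Power Networks with Arbitrary Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyloo and Jacquod calculated the primary control effort of a linearized, lossless power grid under exponentially correlated noise, assuming a uniform damping-to-inertia ratio. They conjectured that, without this assumption, its leading term at long correlation time is still independent of inertia. Here we treat the same model with arbitrary inertia, inertialess nodes included. We obtain two-sided closed-form bounds at every correlation time, and an exact formula when noise variances are proportional to damping. We show that the conjecture holds for all inertia distributions if and only if this proportionality holds. We bound its error sharply and deduce that effective resistances limit the effort whatever the inertia. Finally, for nonnegative line weights and bounded local time-scale ratios, one matrix inversion gives the effort with a relative error that vanishes as a power of the disturbed node's share of the total damping, uniformly in correlation time and topology. In this limit the conjecture is asymptotically correct.

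## I. Introduction

Renewable generation makes power injections fluctuate, and it displaces the rotating machines whose inertia smooths these fluctuations. Whether the lost inertia must be replaced depends on how it enters the response of the grid. A natural measure of that response is the primary control effort, which Poolla, Bolognani and Dörfler evaluated for white noise [2].

Most analytical results for other disturbances rely on a modal decomposition, and therefore on a uniform ratio of damping to inertia. This is the case for step disturbances in [3] and for colored noise in [1], [4]. The assumption excludes networks in which generators have inertia and loads do not [5]. Weak deviations from it were treated perturbatively in [6]. For white noise, [7] states bounds for heterogeneous grids in terms of extreme parameter values, and [8] gives exact variances when noise intensity is proportional to damping.

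The closest work is that of Tyloo and Jacquod [1]. Their main result, Eq. (4) below, gives the effort for a uniform ratio at any correlation time $\tau$. Its leading term as $\tau\to\infty$ contains no inertia. They conjectured that this term remains valid in heterogeneous grids and supported the conjecture numerically. They also observed that their small-$\tau$ formula stays accurate for noise on generators, and asked why.

In this manuscript we remove the uniformity assumption from the linearized, lossless model of [1].

1. We enclose the effort in closed-form bounds for all $\tau$ and all inertia distributions (Propositions 2 and 3). They recover (4) and add a second exactly solvable class.
2. We determine the noise amplitudes for which the conjecture holds, and give sharp bounds on its error (Proposition 4). A two-bus grid already violates it by an arbitrarily large factor.
3. For nonnegative line weights and bounded local time-scale ratios, we give a formula that becomes exact, uniformly in $\tau$, as the damping share of the disturbed node tends to zero (Proposition 5). This provides asymptotic versions of both numerical observations of [1].

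Three tools are borrowed. Computing dissipation from injected power is a standard device in random vibration theory [9], [10]. We also use the reproducing kernel of a model space [11], and the $L^p$ sector inequality of Liskevich and Perel'muter [12]. The forms we need are proved below.

Section II fixes notation and Section III describes the linear response. Section IV contains the results. Section V tests their sharpness on two families of grids, and Section VI concludes.

## II. Mathematical Notation

The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. A star denotes complex conjugation, combined with transposition for vectors and matrices. An overline denotes a noise average. Products and powers of vectors inside $\langle\cdot\rangle$ are taken componentwise.

The grid has $n\ge2$ nodes, with inertia $m_i\ge0$ and damping $d_i>0$. These form vectors $m,d$ and diagonal matrices $M,D$, and their sums are $m_\Sigma,d_\Sigma$. We write
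$$
w_i=d_i/d_\Sigma,\qquad \langle g\rangle=\sum_i w_ig_i,\qquad \|g\|_p=\langle|g|^p\rangle^{1/p}.
$$
For a function $\phi$ of a real frequency $\Omega$, we set
$$
\mathbb E_\tau[\phi]=\int_{\mathbb R}\phi(\Omega)\,\frac{\tau\,d\Omega}{\pi(1+\tau^2\Omega^2)}.
$$
Functions of a complex variable $z$ are evaluated at $z=\mathrm i\Omega$ inside $\mathbb E_\tau$. If $F$ is rational, has real coefficients and is bounded on $\operatorname{Re}z\ge0$, the residue theorem gives
$$
\mathbb E_\tau[F]=\mathbb E_\tau[\operatorname{Re}F]=F(1/\tau). \tag{1}
$$

## III. Heterogeneous Grids and their Linear Response

### A. Swing dynamics and performance metric

Close to a stable synchronous state, the deviations $\theta$ of the angles and $\omega=\dot\theta$ of the frequencies obey
$$
M\dot\omega+D\omega+L\theta=\delta P(t). \tag{2}
$$
The weighted Laplacian $L$ is real, symmetric and positive semidefinite, with kernel spanned by $\mathbf 1$. The noise has zero mean and
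$$
\overline{\delta P_i(t)\,\delta P_j(t')}=\delta_{ij}\,\sigma_i^2\,e^{-|t-t'|/\tau}.
$$
The primary control effort of [1] is
$$
\overline{\mathcal P^\infty}=\lim_{T\to\infty}\frac1T\int_0^T\sum_j d_j\,\overline{(\omega_j-\langle\omega\rangle)^2}\,dt=\sum_i\sigma_i^2\,\mathcal P_i(\tau), \tag{3}
$$
where $\mathcal P_i$ is the effort caused by unit-variance noise on node $i$.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and $u_\alpha$ be the eigenvalues and orthonormal eigenvectors of $D^{-1/2}LD^{-1/2}$, with $u_{1,i}=\sqrt{w_i}$. When $m_i/d_i=\gamma^{-1}$ for all $i$, Ref. [1] finds
$$
\mathcal P_i(\tau)=\sum_{\alpha\ge2}\frac{u_{\alpha,i}^2/d_i}{\lambda_\alpha\tau+1+(\gamma\tau)^{-1}}. \tag{4}
$$
Define
$$
K=\sum_{\alpha\ge2}\lambda_\alpha^{-1}D^{-1/2}u_\alpha u_\alpha^\top D^{-1/2},\qquad r_i=K_{ii}.
$$
Equation (4) gives $\tau\mathcal P_i\to r_i$ as $\tau\to\infty$. The conjecture of [1] is that this limit holds for every $M$.

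Two global time scales will appear,
$$
\tau_M=\frac{m_\Sigma}{d_\Sigma},\qquad \tau_L=\sum_{\alpha\ge2}\lambda_\alpha^{-1}=d_\Sigma\langle r\rangle .
$$
We also need the local quantities $\tau_{\max}=\max_i m_i/d_i$ and $\Lambda=\max_i L_{ii}/d_i$.

### B. Frequency response for arbitrary inertia

The transfer matrix from $\delta P$ to $\omega$ is the symmetric matrix
$$
G(z)=(zM+D+L/z)^{-1}.
$$
We set
$$
f=Gd,\qquad x=Gm,\qquad \Delta(z)=z^{-1}\det(z^2M+zD+L).
$$

**Proposition 1.** *The function $\Delta$ is a real polynomial without zeros in $\operatorname{Re}z\ge0$, and the entries of $\Delta G$ are polynomials. On that half-plane, $G$ is bounded and $\|f\|_2\le1$. Moreover,*
$$
\Delta'(0)/\Delta(0)=\tau_M+\tau_L, \tag{5}
$$
$$
f+zx=\mathbf 1, \tag{6}
$$
$$
G(z)=\frac{1-z\tau_M}{d_\Sigma}\mathbf 1\mathbf 1^\top+zK+O(z^2)\quad(z\to0), \tag{7}
$$
$$
G^*DG=\operatorname{Re}G\quad\text{on the imaginary axis}. \tag{8}
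$$

*Proof.* In the basis $u_\alpha$, the matrix $D^{-1/2}(z^2M+zD+L)D^{-1/2}$ has off-diagonal entries $O(z^2)$. Its first diagonal entry is $z+\tau_Mz^2$, and the others are $\lambda_\alpha+z+O(z^2)$. Hence
$$
\Delta(z)=\det D\,\prod_{\alpha\ge2}\lambda_\alpha\;\big[1+(\tau_M+\tau_L)z+O(z^2)\big],
$$
which gives $\Delta(0)\ne0$ and (5). The matrix $\Delta G$ is the adjugate of $z^2M+zD+L$.

Let $Z=zM+D+L/z$, with $z\neq0$ and $\operatorname{Re}z\ge0$. Then $\operatorname{Re}(\phi^*Z\phi)\ge\phi^*D\phi$ for every vector $\phi$. Thus $Z$ is invertible and $\|D^{1/2}GD^{1/2}\|\le1$, which also gives $\|f\|_2\le1$. Equation (6) follows from $Z\mathbf 1=zm+d$. Equation (8) follows from the symmetry of $G$ and from $Z+Z^*=2D$ on the imaginary axis.

Finally, let $G_0$ be the transfer matrix for $M=0$. Then
$$
G_0=\sum_\alpha\frac{z}{z+\lambda_\alpha}D^{-1/2}u_\alpha u_\alpha^\top D^{-1/2},\qquad G=G_0-zG_0MG. \tag{9}
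$$
Expanding at $z=0$ gives (7). ∎

Since $G$ is proper and stable, the second moments of $\omega$ converge to their stationary values. The weight in $\mathbb E_\tau$ is the normalized noise spectrum, and $\langle Ge_i\rangle=f_i/d_\Sigma$ by symmetry. Therefore
$$
\mathcal P_i=\mathbb E_\tau[\Phi_i],\qquad
\Phi_i=\sum_jd_j\Big|G_{ji}-\frac{f_i}{d_\Sigma}\Big|^2=\operatorname{Re}G_{ii}-\frac{|f_i|^2}{d_\Sigma}, \tag{10}
$$
where the last equality uses (8).

## IV. Inertia and the Primary Control Effort

### A. Arbitrary correlation time

The following quantities require only the inversion of the real positive definite matrix $M/\tau+D+\tau L$:
$$
U_i(\tau)=G_{ii}(1/\tau)-\frac{f_i(1/\tau)^2}{d_\Sigma},\qquad
\nu(\tau)=\big\langle f(1/\tau)-f(1/\tau)^2\big\rangle .
$$

**Proposition 2.** *For every $M$ and every $\tau>0$,*
$$
\mathcal P_i=U_i-\frac{v_i}{d_\Sigma},\qquad v_i\ge0,\qquad \langle v\rangle=\nu\le\min\Big\{\frac14,\frac{\tau_M}{\tau+\tau_M}\Big\}. \tag{11}
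$$
*In particular,*
$$
\nu\min_i\frac{\sigma_i^2}{d_i}\;\le\;\sum_i\sigma_i^2U_i-\overline{\mathcal P^\infty}\;\le\;\nu\max_i\frac{\sigma_i^2}{d_i}. \tag{12}
$$
*If $m_i/d_i$ is uniform, then $v_i=\nu$ for all $i$ and (11) reduces to (4).*

**Corollary 1.** *If $\sigma_i^2=\sigma^2d_i$ for all $i$, then for every $M$ and every $\tau>0$,*
$$
\overline{\mathcal P^\infty}=\sigma^2\operatorname{tr}\Big[\Big(D-\frac{dd^\top}{d_\Sigma}\Big)\Big(\frac M\tau+D+\tau L\Big)^{-1}\Big].
$$

*Proof.* By (1), $f_i(1/\tau)$ is the mean of $f_i$ under $\mathbb E_\tau$. Let $v_i$ be its variance,
$$
v_i=\mathbb E_\tau|f_i|^2-f_i(1/\tau)^2=\min_{a\in\mathbb C}\mathbb E_\tau|f_i-a|^2. \tag{13}
$$
Equations (1) and (10) give $\mathcal P_i=U_i-v_i/d_\Sigma$. By (8), $\langle|f|^2\rangle=\operatorname{Re}\langle f\rangle$ on the imaginary axis. Applying (1) again gives $\langle v\rangle=\nu$.

At $z=1/\tau$ we have $\nu\le\langle f\rangle(1-\langle f\rangle)$. The Cauchy–Schwarz inequality gives
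$$
1\ge\langle f\rangle=\frac{d^\top Gd}{d_\Sigma}\ge\frac{(d^\top\mathbf 1)^2}{d_\Sigma\,\mathbf 1^\top G^{-1}\mathbf 1}=\frac{\tau}{\tau+\tau_M}.
$$
This proves (11). The middle term of (12) equals $\sum_i(\sigma_i^2/d_i)w_iv_i$, so (12) follows. Its two bounds coincide under the assumption of Corollary 1, which gives the stated formula.

If $m=d/\gamma$, then (6) gives $f=(1+z/\gamma)^{-1}\mathbf 1$. All $v_i$ are then equal, and $\mathcal P_i=G_{ii}(1/\tau)-f_i(1/\tau)/d_\Sigma$. The subtracted term is the $\alpha=1$ term in the spectral expansion of $G_{ii}$. The remaining terms are (4). ∎

For noise on a single node, the next bound has the advantage of closing as the heterogeneity vanishes. Suppose $m_\Sigma>0$, and put
$$
\chi^2=\frac{\langle(m/d)^2\rangle}{\tau_M^2}-1,\qquad q=e_i-\frac d{d_\Sigma},\qquad \hat q=e_i-\frac m{m_\Sigma},
$$
$$
W_i(t)=t\,\big[q^\top G(1/t)q-\hat q^\top G(1/t)\hat q\big].
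$$

**Proposition 3.** *For every $M\ne0$ and every $\tau>0$,*
$$
\frac{V_i}{1+\chi^2}\le\mathcal P_i\le V_i,\qquad
V_i=\hat q^\top G(1/\tau)\hat q+\tau\,\frac{W_i(\tau)-W_i(\tau_M)}{\tau^2-\tau_M^2},
$$
*where $V_i$ is defined by continuity at $\tau=\tau_M$.*

*Proof.* In the spirit of [3], we subtract the response $a(z)=(zm_\Sigma+d_\Sigma)^{-1}$ of a single aggregate machine. Let $h=m/m_\Sigma-w$ and $\zeta=z\tau_M/(1+z\tau_M)$. Then $a\,(zm+d)=w+\zeta h$, so (6) and the symmetry of $G$ give
$$
\xi:=Ge_i-a\mathbf 1=G(q-\zeta h),\qquad (w+\zeta h)^\top\xi=0.
$$
Since $h^\top\mathbf 1=0$, the second relation reads $\langle\xi\rangle=-\zeta\,h^\top(\xi-\langle\xi\rangle\mathbf 1)$. On the imaginary axis $|\zeta|\le1$, and $\sum_jh_j^2/w_j=\chi^2$. The Cauchy–Schwarz inequality thus gives $d_\Sigma|\langle\xi\rangle|^2\le\chi^2\Phi_i$. As $\xi^*D\xi=\Phi_i+d_\Sigma|\langle\xi\rangle|^2$, we obtain
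$$
\Phi_i\le\xi^*D\xi\le(1+\chi^2)\Phi_i .
$$
Using (8), $\hat q=q-h$ and $\operatorname{Re}\zeta=|\zeta|^2$, we find
$$
\xi^*D\xi=\operatorname{Re}(\hat q^\top G\hat q)+\frac{\operatorname{Re}(q^\top Gq-\hat q^\top G\hat q)}{1+\tau_M^2\Omega^2}.
$$
For bounded $\phi$, partial fractions give
$$
\mathbb E_\tau\Big[\frac{\phi}{1+\tau_M^2\Omega^2}\Big]=\tau\,\frac{\tau\mathbb E_\tau[\phi]-\tau_M\mathbb E_{\tau_M}[\phi]}{\tau^2-\tau_M^2}.
$$
Together with (1), this shows that $\mathbb E_\tau[\xi^*D\xi]=V_i$. ∎

### B. Long correlation time

We now turn to the conjecture. Let
$$
\eta=\frac{\tau_M}{\tau_M+\tau_L}\in[0,1).
$$
The effective resistance between two nodes is $R_{ij}=(e_i-e_j)^\top L^+(e_i-e_j)$, where $L^+$ is the pseudoinverse of $L$.

**Proposition 4.** *For every $M$, the function $\tau\mathcal P_i(\tau)$ is nondecreasing and has a finite limit $C_i$ as $\tau\to\infty$. These limits have the following properties.*

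*(a) Their average is independent of inertia: $\langle C\rangle=\langle r\rangle$.*

*(b) At every node,*
$$
-\frac{1-w_i}{w_i}\,\eta\,\langle r\rangle\;\le\;C_i-r_i\;\le\;\eta\,\langle r\rangle. \tag{14}
$$
*Both bounds are attained on two-bus grids, for every value of $\eta$.*

*(c) Fix $L$, $D$ and the amplitudes $\sigma_i$. Then $\lim_{\tau\to\infty}\tau\overline{\mathcal P^\infty}$ is independent of $M$ if and only if $\sigma_i^2/d_i$ is the same at all nodes.*

**Corollary 2.** *For every $M$ and every $\tau>0$,*
$$
\mathcal P_i(\tau)\le\frac1\tau\sum_jw_jR_{ij}. \tag{15}
$$

**Corollary 3.** *The mean relative error of the conjectured formula satisfies*
$$
\frac{\langle|C-r|\rangle}{\langle r\rangle}\le2\eta\le\frac{8\Lambda\tau_{\max}}{n}.
$$

*Proof.* Monotonicity follows from (10), because $\Phi_i\ge0$ and $\tau^2/(1+\tau^2\Omega^2)$ increases with $\tau$.

*The limit.* By (7), $x(0)=\tau_M\mathbf 1$. By (6), $x=O(1/z)$ at infinity. Hence
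$$
y_i=\frac1\pi\int_{\mathbb R}|x_i(\mathrm i\Omega)|^2\,d\Omega
$$
is finite. Since $f_i=1-zx_i$, we have
$$
v_i=\mathbb E_\tau\big[\Omega^2|x_i|^2\big]-\tau^{-2}x_i(1/\tau)^2,
$$
and monotone convergence gives $\tau v_i\to y_i$. Equations (6) and (7) also give
$$
\tau U_i\to r_i+\tau_M/d_\Sigma,\qquad \tau\nu\to\tau_M. \tag{16}
$$
Passing to the limit in (11), we obtain
$$
C_i=r_i+\frac{\tau_M-y_i}{d_\Sigma},\qquad\langle y\rangle=\tau_M. \tag{17}
$$
This proves (a).

*Part (b).* We bound $y_i$ from below, using only the value $x_i(0)$ and the denominator $\Delta$. Let $\mathcal H$ be the space of functions $N/\Delta$, where $N$ is a real polynomial with $\deg N<\deg\Delta$. It contains $x_i$, and it contains
$$
\Psi(z)=\frac{\Delta(z)-\Delta(-z)}{z\,\Delta(z)}.
$$
We claim that every $F=N/\Delta$ in $\mathcal H$ satisfies
$$
\frac1{2\pi}\int_{\mathbb R}F(\mathrm i\Omega)\,\Psi(\mathrm i\Omega)^*\,d\Omega=F(0). \tag{18}
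$$
Indeed, at $z=\mathrm i\Omega$ the integrand equals
$$
\frac{N(z)}{z\,\Delta(-z)}-\frac{N(z)}{z\,\Delta(z)}.
$$
This difference is regular at $0$, and each term is $O(z^{-2})$ at infinity. Move the contour slightly to the right. The second term has no pole to the right of the new contour and contributes zero. The only pole of the first term to its left is $z=0$, with residue $F(0)$. This proves (18).

Taking $F=\Psi$ and using (5) gives
$$
\frac1{2\pi}\int_{\mathbb R}|\Psi(\mathrm i\Omega)|^2\,d\Omega=\Psi(0)=2(\tau_M+\tau_L).
$$
Taking $F=x_i$ and applying the Cauchy–Schwarz inequality now gives
$$
y_i\ge\frac{\tau_M^2}{\tau_M+\tau_L}, \tag{19}
$$
with equality when $x_i$ is proportional to $\Psi$. Inserting (19) into (17) yields
$$
C_i-r_i\le\frac{\tau_M\tau_L}{d_\Sigma(\tau_M+\tau_L)}=\eta\langle r\rangle .
$$
The lower bound follows from this upper bound and from (a), written as $w_i(C_i-r_i)=-\sum_{j\ne i}w_j(C_j-r_j)$. Equality cases are given in Section V-A.

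*Part (c).* Sufficiency follows from (a). For necessity, fix a node $j$ and take $M=\epsilon\,e_je_j^\top$. Equations (6) and (9) give $x=G_0Mf$, that is,
$$
x_i=\epsilon\,(G_0)_{ij}f_j .
$$
For $i\ne j$, the function $(G_0)_{ij}$ is square integrable on the imaginary axis, because $G_0(\infty)=D^{-1}$ is diagonal. Also $|f_j|^2\le1/w_j$ by Proposition 1. Hence $y_i=O(\epsilon^2)$ for $i\neq j$, and (17) gives $y_j=\epsilon/d_j+O(\epsilon^2)$. Consequently,
$$
\sum_i\sigma_i^2(C_i-r_i)=\frac{\epsilon}{d_\Sigma}\Big(\frac{\sum_i\sigma_i^2}{d_\Sigma}-\frac{\sigma_j^2}{d_j}\Big)+O(\epsilon^2).
$$
Independence of $M$ forces the bracket to vanish for every $j$.

*The corollaries.* We have $LK=I-w\mathbf 1^\top$ and $Kw=0$. The first identity gives $R_{ij}=K_{ii}+K_{jj}-2K_{ij}$, and the second then gives
$$
\sum_jw_jR_{ij}=r_i+\langle r\rangle. \tag{20}
$$
Corollary 2 follows from (14), (20) and monotonicity.

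By (a), $\langle|C-r|\rangle$ is twice the average of the positive part of $C-r$, so it is at most $2\eta\langle r\rangle$. Finally, $\tau_M\le\tau_{\max}$ and
$$
\tau_L\ge\frac{(n-1)^2}{\sum_\alpha\lambda_\alpha}\ge\frac{(n-1)^2}{n\Lambda}\ge\frac{n}{4\Lambda}.
$$
Since $\eta\le\tau_M/\tau_L$, Corollary 3 follows. ∎

*Remark 1: By (c), for noise on a single node the conjecture fails on every grid for some inertia distribution. By (a), inertia only redistributes the long-time effort among disturbance locations. If it lowers some $C_i$, it must raise another.*

*Remark 2: Ref. [1] compares $\tau$ with the individual time scales of the grid. Corollary 3 shows that the conjectured formula is accurate on average when the inertial time $\tau_M$ is small compared with the sum $\tau_L$ of all network time scales. No homogeneity is needed for this.*

*Remark 3: The sum in (15) is a damping-weighted version of the inverse resistance centrality that appears in [4], [13] for a uniform ratio. Here it bounds the effort for every inertia distribution.*

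### C. Nodes with a small share of the damping

Corollary 3 controls an average over nodes, and only for long correlation times. Our last result holds node by node and for all $\tau$. It requires $L_{ij}\le0$ for $i\ne j$, which is the case when the operating angle differences across lines do not exceed $\pi/2$.

**Proposition 5.** *Let $Q>0$ and $0<\beta<(1+2Q^2)^{-1/2}$. There is a constant $c$, depending only on $\beta$ and $Q$, with the following property. In every grid with $L_{ij}\le0$ for $i\ne j$ and $\Lambda\tau_{\max}\le Q^2$,*
$$
(1-c\,w_i^\beta)\,U_i(\tau)\le\mathcal P_i(\tau)\le U_i(\tau) \tag{21}
$$
*for all nodes $i$ and all $\tau>0$.*

**Corollary 4.** *Under the same assumptions,*
$$
(1-c\,w_i^\beta)\,r_i\le C_i\le\Big(1+\frac{Q^2w_i}{(1-w_i)^2}\Big)r_i .
$$

**Corollary 5.** *Under the same assumptions,*
$$
\frac{1-c\,w_i^\beta}{m_i}\le\lim_{\tau\to0}\frac{\mathcal P_i}{\tau}\le\frac1{m_i}\quad\text{if }m_i>0,
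\qquad
\lim_{\tau\to0}\mathcal P_i=\frac1{d_i}-\frac1{d_\Sigma}\quad\text{if }m_i=0.
$$

*Proof.* The upper bound in (21) is part of (11). For the lower bound, set
$$
p=\frac2{1-\beta},\qquad\kappa=\frac{p-2}{2\sqrt{p-1}}=\frac{\beta}{\sqrt{1-\beta^2}},\qquad c_0=\frac{1+\kappa}{1-\sqrt2\,\kappa Q}.
$$
The assumption on $\beta$ means that $\sqrt2\,\kappa Q<1$. We prove (21) with $c=100(1+Q^2)^2c_0^2$.

*Step 1: a resolvent bound.* We show that, for every vector $g$ and every real $\Omega\neq0$,
$$
\|G(\mathrm i\Omega)Dg\|_p\le c_0\|g\|_p. \tag{22}
$$
Let $\psi(a)=|a|^{p-2}a$. For $a,b\in\mathbb C$, the number $(a-b)(\psi(a)-\psi(b))^*$ lies in the convex cone $|\operatorname{Im}|\le\kappa\operatorname{Re}$ [12]. To see this, take a point $\rho e^{\mathrm i\vartheta}\ne0$ of the segment from $b$ to $a$, and write $a-b=(X+\mathrm iY)e^{\mathrm i\vartheta}$. The derivative of $\psi$ along the segment is $\rho^{p-2}((p-1)X+\mathrm iY)e^{\mathrm i\vartheta}$. Its conjugate, multiplied by $a-b$, equals
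$$
\rho^{p-2}\big[(p-1)X^2+Y^2+\mathrm i(p-2)XY\big].
$$
This lies in the cone, and so does its integral along the segment.

Next, $I-D^{-1}L/\Lambda$ is a stochastic matrix with invariant distribution $w$. By Jensen's inequality it does not increase $\|\cdot\|_p$, so
$$
\|D^{-1}L\phi\|_p\le2\Lambda\|\phi\|_p. \tag{23}
$$

By conjugation we may assume $\Omega>0$. Let $\phi=G(\mathrm i\Omega)Dg$ and $A=\|\phi\|_p^p$. Multiply row $j$ of $(\mathrm i\Omega M+D-\mathrm iL/\Omega)\phi=Dg$ by $\psi(\phi_j)^*/d_\Sigma$, and sum over $j$. This gives
$$
A+\mathrm i\Omega A_M-\mathrm i\,\mathcal E/\Omega=J, \tag{24}
$$
where $0\le A_M\le\tau_{\max}A$, where $|J|\le\|g\|_pA^{1-1/p}$ by Hölder's inequality, and where
$$
\mathcal E=\frac1{d_\Sigma}\sum_{j<l}|L_{jl}|\,(\phi_j-\phi_l)\big(\psi(\phi_j)-\psi(\phi_l)\big)^*.
$$
The cone property gives $|\operatorname{Im}\mathcal E|\le\kappa\operatorname{Re}\mathcal E$. Hölder's inequality and (23) give $|\mathcal E|\le2\Lambda A$. Combining the latter with the imaginary part of (24), we find
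$$
\frac{\operatorname{Re}\mathcal E}{\Omega}\le|J|+A\min\Big\{\Omega\tau_{\max},\frac{2\Lambda}\Omega\Big\}\le|J|+\sqrt2\,QA.
$$
The real part of (24) then gives $A\le(1+\kappa)|J|+\sqrt2\,\kappa QA$, which implies (22).

*Step 2: an upper bound on $v_i$.* Put $B=c_0w_i^{-1/p}\ge1$. Apply (22) with $g=\mathbf 1$ and with $g=D^{-1}m$, and use (23). On the imaginary axis this yields
$$
|f_i|\le B,\qquad|x_i|\le B\tau_{\max},\qquad|(D^{-1}Lf)_i|\le2\Lambda B.
$$
Let $Z_i=m_i/\tau+d_i+\tau L_{ii}$. We claim that
$$
v_iZ_i/d_i\le25(1+Q^2)^2B^2. \tag{25}
$$

Suppose first that $\tau\Lambda\ge1$. By (6), $|1-f_i|\le B\min\{|\Omega|\tau_{\max},2\}$. Taking $a=1$ in (13) gives
$$
v_i\le\frac{B^2}{\pi\tau}\int_{\mathbb R}\min\Big\{\tau_{\max}^2,\frac4{\Omega^2}\Big\}d\Omega=\frac{8B^2\tau_{\max}}{\pi\tau}.
$$
Since $Z_i/d_i\le(2+Q^2)\tau\Lambda$, the claim follows.

Suppose now that $\tau\Lambda<1$. Let $s(z)=d_i/(zm_i+d_i)$ and $s_0=s(1/\tau)$. Row $i$ of $G^{-1}f=d$ reads
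$$
f_i-s=-s\,(D^{-1}Lf)_i/z.
$$
On the imaginary axis, $|s|^2=\operatorname{Re}s\le1$. Thus $\mathbb E_\tau|s|^2=s_0$ and $|f_i-s|\le2B\min\{1,\Lambda/|\Omega|\}$. The weight in $\mathbb E_\tau$ is at most $\tau/\pi$, so
$$
v_i\le\mathbb E_\tau|f_i|^2\le2s_0+\frac{32}\pi B^2\tau\Lambda.
$$
Furthermore, $Z_i/d_i\le2/s_0$ and $\tau\Lambda/s_0\le1+Q^2$. Hence $v_iZ_i/d_i\le4+\frac{64}{\pi}(1+Q^2)B^2$, which again gives (25).

*Step 3: a lower bound on $U_i$.* At $z=1/\tau$ the matrix $G$ is real and positive definite. Therefore $G_{ii}\ge2\phi_i-\phi^\top G^{-1}\phi$ for every real $\phi$. Choose $\phi=te_i+(f_i/d_\Sigma)f$. Using $G^{-1}f=d$ and $\langle f\rangle\le1$, we obtain
$$
U_i\ge2t(1-w_if_i)-t^2Z_i .
$$
We maximize over $t$ and use $|w_if_i|\le\sqrt{w_i}$, which follows from $\|f\|_2\le1$. The result is $U_i\ge(1-\sqrt{w_i})^2/Z_i$.

If $w_i\le1/4$, then $U_i\ge1/(4Z_i)$. Since $1-2/p=\beta$, Eq. (25) gives
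$$
\frac{v_i}{d_\Sigma}=\frac{w_iv_i}{d_i}\le\frac{25(1+Q^2)^2c_0^2\,w_i^\beta}{Z_i}\le c\,w_i^\beta U_i,
$$
which proves (21). If $w_i>1/4$, then $cw_i^\beta>1$, and (21) holds because $U_i\ge\mathcal P_i\ge0$.

*The corollaries.* The lower bound in Corollary 4 follows from (16), (21) and $C_i\ge0$. For the upper bound, (17) gives $C_i\le r_i+\tau_{\max}w_i/d_i$. The Cauchy–Schwarz inequality gives
$$
(1-w_i)^2=\Big(\sum_{\alpha\ge2}u_{\alpha,i}^2\Big)^2\le r_iL_{ii}\le\Lambda d_ir_i,
$$
and the two estimates combine to the stated bound.

For Corollary 5, row $i$ of $G^{-1}G=I$ and the boundedness of $G$ give
$$
(zm_i+d_i)\,G_{ij}=\delta_{ij}+O(1/z)\qquad(|z|\to\infty,\ \operatorname{Re}z\ge0).
$$
If $m_i>0$, it follows that $U_i/\tau\to1/m_i$ as $\tau\to0$. The ratio $\mathcal P_i/\tau$ is monotone by (10), so it has a limit, and (21) applies. If $m_i=0$, then $G_{ii}\to1/d_i$ and $f_i\to1$ at infinity. Hence $U_i\to1/d_i-1/d_\Sigma$ and $v_i\le\mathbb E_\tau|1-f_i|^2\to0$. ∎

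*Remark 4: Consider growing grids with nonnegative line weights, bounded $\Lambda\tau_{\max}$ and $\max_iw_i=O(1/n)$. Then $\overline{\mathcal P^\infty}=(1-O(n^{-\beta}))\sum_i\sigma_i^2U_i$, uniformly in $\tau$ and in the noise amplitudes. By Corollary 4, the conjecture of [1] holds asymptotically at every node of such grids.*

*Remark 5: The short-time formula of [1] is $\mathcal P_i\simeq\tau(1/m_i-1/m_\Sigma)$. Corollary 5 shows that it remains asymptotically valid on generators when $Q$ is fixed and $w_i$ and $m_i/m_\Sigma$ tend to zero. On inertialess nodes the effort does not even vanish with $\tau$. This matches the dichotomy observed in [1]. The constant $c$ is large, however, and we do not claim that (21) is numerically informative for the test cases used there.*

## V. Solvable Test Cases

### A. One load and one generator

Take two nodes joined by a line of weight $\ell$, with $m_1=0$ and $m_2=\mu>0$. Then
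$$
\Delta(z)=\mu d_1z^2+(d_1d_2+\mu\ell)z+\ell d_\Sigma,\qquad x_1=\frac{\mu\ell}{\Delta},\qquad\Psi=\frac{2(d_1d_2+\mu\ell)}{\Delta}.
$$
Thus $x_1$ is proportional to $\Psi$, and node 1 attains the upper bound in (14). By Proposition 4(a), node 2 attains the lower bound. Explicitly,
$$
\eta=\frac{\mu\ell}{\mu\ell+d_1d_2},\qquad r_1=\frac{w_2^2}\ell,\qquad r_2=\frac{w_1^2}\ell,\qquad
\frac{C_1}{r_1}=1+\eta\,\frac{d_1}{d_2},\qquad\frac{C_2}{r_2}=1-\eta .
$$
The parameter $\eta$ takes every value in $(0,1)$, and the case $\eta=0$ is trivial. The conjectured formula can therefore be too small or too large by an arbitrary factor. For $d_1=d_2=\mu=\ell=1$ it predicts $1/4$ at both nodes, whereas $C_1=3/8$ and $C_2=1/8$.

As $\mu\to\infty$, the coefficient $C_1$ increases to $w_2/\ell=\sum_jw_jR_{1j}$. The bound (15) is therefore sharp as well.

### B. A chain with growing ratings

We show that the exponent in Proposition 5 has the correct order in $Q$.

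**Proposition 6.** *If $Q>5$ and $\beta\ge5/Q$, no constant $c$ makes (21) valid for all grids considered in Proposition 5.*

*Proof.* Let $\gamma=\sqrt{5/2}/Q$, and take nodes $0,\dots,k$ with $k\ge2$. Set $d_j=\gamma4^j$ for all $j$, $m_j=4^j$ for $j<k$, and $m_k=0$. Join nodes $j$ and $j+1$ by a line of weight $2\cdot4^j$. Then $\Lambda\tau_{\max}=Q^2$. Below, $c_1,\dots,c_4$ are positive constants independent of $k$.

Since $d=\gamma m+d_ke_k$, Eq. (6) gives
$$
x_0=\frac{1-d_kG_{0k}}{z+\gamma}.
$$
Write $z^2M+zD+L=SHS$ with $S=\operatorname{diag}\{2^j\}$. The matrix $H$ is tridiagonal with off-diagonal entries $-1$, so
$$
d_kG_{0k}=\gamma z\,2^k/\det H.
$$
The first and last diagonal entries of $H$ do not depend on $k$. All others equal $z^2+\gamma z+5/2$, which has modulus $5/(2Q)$ at $z=\mathrm i\sqrt{5/2}$. This modulus is thus at most $3/Q$ on a compact interval of positive frequencies that does not depend on $k$.

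On that interval, the three-term recursion for tridiagonal determinants gives $|\det H|\le c_1(1+3/Q)^k$. Since $1+3/Q<2$, we get $|x_0|\ge c_2\,2^k(1+3/Q)^{-k}$ there for large $k$. With $d_\Sigma\le\frac43\gamma4^k$, this yields
$$
y_0/d_\Sigma\ge c_3\,e^{-6k/Q}.
$$
On the other hand, $r_0\le\max_jR_{0j}\le2/3$ by (20), and $\tau_M/d_\Sigma\le\gamma^{-2}$. Equations (16) and (17) therefore give
$$
\lim_{\tau\to\infty}\frac{U_0-\mathcal P_0}{U_0}=\frac{y_0/d_\Sigma}{r_0+\tau_M/d_\Sigma}\ge c_4\,e^{-6k/Q}.
$$
Finally, $w_0^\beta\le4^{-5k/Q}$ and $5\ln4>6$. Hence (21) fails for large $k$. ∎

## VI. Conclusion

In the linearized, lossless swing model, the primary control effort can be analyzed without a uniform damping-to-inertia ratio. It has an exact closed form when noise variances are proportional to damping. For general amplitudes and heterogeneous ratios we have obtained two-sided closed-form bounds, not an exact closed form.

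The inertia independence conjectured in [1] holds exactly only in the proportional case. Its practical message nevertheless survives in two precise forms. No inertia distribution can raise the effort above the resistance bound (15). In large grids with nonnegative line weights, bounded local time-scale ratios and no dominant node, the conjectured formula is asymptotically correct at every node. Ohmic losses and nonlinear effects remain outside the scope of these results.
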